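# Soft-Max Functions under Structured Perturbations: When the Logarithm Can Be Avoided

Claude

*Autonomous unpublished manuscript*

## Abstract

Epasto, Mahdian, Mirrokni and Zampetakis showed that a $\delta$-approximate soft-max function on $d$ options has $(\ell_\infty,\ell_1)$-Lipschitz constant $\Omega(\log d/\delta)$. We ask whether the logarithm survives when the values are arbitrary but their *changes* are simple, as they are in pricing and classification. If the changes are supported on suffixes of an ordering, the optimal constant under a worst-case guarantee is exactly $1/\delta$. Our main construction handles options in $\mathbb R^k$ and changes cut out by hyperplanes. It has a worst-case guarantee and Lipschitz constant $\mathrm{poly}(k)\,2^{\log^* d}/\delta$. Bounded VC dimension does not suffice for such a result: a family of VC dimension at most three already forces $\Omega(\log d/\delta)$.

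As applications, we remove the logarithm from the revenue loss of the approximately incentive compatible digital goods auction, and reduce it to $2^{\log^* n}$ for $n$ buyers and any fixed number of goods. We also fit halfspaces privately to arbitrarily labeled samples from a finite domain $X$. The number of extra mistakes is independent of the sample size and depends on $X$ only through $\log^*|X|$.

## 1 Introduction

A soft-max function turns the values of $d$ options into a lottery over them. The lottery should lose at most $\delta$ against the best option, and it should move little when the values move. Epasto, Mahdian, Mirrokni and Zampetakis [EMMZ20] studied this tradeoff with changes measured in $\ell_p$ norms. Their function PLSoftMax has $(\ell_p,\ell_1)$-Lipschitz constant $O(\min\{p,\log d\}/\delta)$, and they proved that the logarithm is necessary for $p=\infty$.

An $\ell_p$ norm is a coarse description of what one participant can do. One bidder can change the revenue of almost every price, and one training example can change the score of half of the classifiers. The dimension-free bounds then give little, and the auctions of [EMMZ20] lose a logarithmic or a square-root term. These changes are nevertheless simple, since they are supported on an interval of prices or on a halfspace of classifiers. Can a soft-max function exploit this when it knows nothing about the shape of the values themselves?

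We show that it can when the simplicity is geometric, and that it cannot in general when the simplicity is only combinatorial. Fix a family of subsets of the options, and let a perturbation add the same amount to all values in one of these sets. The table gives the best Lipschitz constant under a worst-case guarantee $\delta$.

| Perturbed sets | Lipschitz constant | Reference |
|---|---|---|
| singletons | $\Theta(1/\delta)$ | [EMMZ20] |
| all sets | $\Theta(\log d/\delta)$ | [EMMZ20] |
| suffixes of an ordering | exactly $1/\delta$ | Theorem 3.1 |
| any family of VC dimension 1 | at most $2/\delta$ | Corollary 3.2 |
| halfspaces in $\mathbb R^k$ | at most $\mathrm{poly}(k)\,2^{\log^* d}/\delta$ | Theorem 4.3 |
| some family of VC dimension at most 3 | $\Theta(\log d/\delta)$ | Theorem 4.4 |

The bound for halfspaces is the main result. It extends to sets defined by polynomial inequalities of bounded degree, and it has a differentially private version. Two questions remain open. We do not know whether the factor $2^{\log^* d}$ is necessary, and we do not settle VC dimension two.

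### 1.1 Related Work

Smooth selection entered mechanism design with McSherry and Talwar [MT07]. Since [EMMZ20], Samakhoana and Grimmer [SG25] have sharpened the lower bound for convex smoothings in $\ell_\infty$, and Goldberg, Fanti and Shah [GFS26] have studied smooth lotteries with several winners. Both works measure perturbations by $\ell_p$ norms.

Bounds involving $\log^*$ are known in differential privacy when the *values* are quasi-concave [BNS13, CLNSS23]. They lead to private learners for halfspaces on realizable data [BMNS19, KMST20, NTY25]. Revenue curves and error counts on arbitrary labels are not quasi-concave, and we know of no earlier bound of this type for them. Stemmer and Tsfadia [ST26] recently refuted the log-star conjecture for private PAC learning. Theorem 4.4 concerns total variation smoothness, which a PAC learner can always obtain by subsampling, so it needs a different argument.

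Several ingredients are borrowed. The rule of Section 3 resembles the sparse vector technique [DR14] without query noise. The subroutine Pick is PLSoftMax, analyzed in the manner of [CKR01]. The subroutine Between adapts the recursion of [BNS13], and [CLNSS23] obtained the rate $\tilde\Theta(2^{\log^*})$ for its private counterpart. Collections of cells that no hyperplane crosses entirely are classical [YY85], and our changes of norm are in the spirit of [For02]. The lower bound rests on the phenomenon behind Willett's theorem that graphs of large girth fail property A [Wil11].

## 2 Definitions and Preliminaries

**Soft-max and approximation.** A soft-max function is a map $f$ from $\mathbb R^d$ to the probability distributions on $[d]$, where $d\ge2$. It is *$\delta$-approximate* if $\langle x,f(x)\rangle\ge\max_i x_i-\delta$ for all $x$. It is *$\delta$-approximate in the worst case* if $f_i(x)>0$ implies $x_i\ge\max_jx_j-\delta$.

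**Lipschitz continuity.** For a family $\mathcal F$ of subsets of $[d]$, we call $f$ *$(\mathcal F,L)$-Lipschitz* if
$$\|f(x+\eta\mathbf 1_A)-f(x)\|_1\le L|\eta|\qquad\text{for all }x\in\mathbb R^d,\ \eta\in\mathbb R,\ A\in\mathcal F.$$
For singletons this is $(\ell_1,\ell_1)$-Lipschitz continuity. For all sets it is $(\ell_\infty,\ell_1)$-Lipschitz continuity up to a factor of two.

**VC dimension.** We view options as hypotheses and members of $\mathcal F$ as data points. The VC dimension of $\mathcal F$ is thus the largest number of its members whose Venn diagram has no empty region.

**Simple vectors.** Fix nonzero vectors $p_1,\dots,p_d\in\mathbb R^k$. A vector $v\in\mathbb R^d$ is *$s$-simple* if there are linear forms $a_1,\dots,a_s$ such that $v_i$ depends only on the signs, in $\{-,0,+\}$, of $a_1(p_i),\dots,a_s(p_i)$. Affine and polynomial conditions are covered by letting $p_i$ list the monomials in the coordinates of option $i$.

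**Notation.** The total variation distance $\mathrm{TV}$ is half the $\ell_1$ distance. We write $\mathrm{osc}_Q(v)=\max_{i\in Q}v_i-\min_{i\in Q}v_i$ and omit $Q$ when $Q=[d]$. With $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, the number $\log^*N$ is the least $h$ with $N\le\mathrm{tow}(h)$.

## 3 The Scan Mechanism

Given $x$ with maximum $M$, the mechanism $\mathrm{Scan}^\delta$ draws $\theta$ uniformly from $[M-\delta,M]$. It then flips a fair coin and outputs either the first or the last index $i$ with $x_i\ge\theta$. This function is translation invariant and $\delta$-approximate in the worst case.

**Theorem 3.1.** *Let $\mathcal F$ consist of the suffixes $\{a,\dots,d\}$. Then $\mathrm{Scan}^\delta$ is $(\mathcal F,1/\delta)$-Lipschitz. Consequently*
$$\|\mathrm{Scan}^\delta(x+v)-\mathrm{Scan}^\delta(x)\|_1\le\frac1\delta\sum_{i<d}|v_{i+1}-v_i|.$$
*No function that is $\delta$-approximate in the worst case has a smaller constant.*

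**Corollary 3.2.** *Every family $\mathcal F$ of VC dimension one admits an $(\mathcal F,2/\delta)$-Lipschitz function that is $\delta$-approximate in the worst case.*

Appendix A contains both proofs.

## 4 GeoSoftMax: A Soft-Max Function for Geometric Perturbations

Scanning does not extend to the plane, because a halfplane can alternate many times along the scan order. Our approach is to shrink the set of candidates in rounds. Once a perturbation is constant on the remaining candidates, it has no further effect. We therefore want each round to make any given perturbation constant with fair probability, without knowing which perturbation it faces.

### 4.1 Construction of GeoSoftMax

One round is supplied by the following lemma. Put $\Lambda=k\,(800\cdot2^{\log^*d}+7k^3)$.

**Lemma 4.1 (Shrink).** *There is a randomized procedure that takes a nonempty $Q\subseteq[d]$, a number $\tau>0$ and values $x$, and returns a nonempty $Q^+\subseteq Q$ with these properties.*

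1. *Always $\max_{Q^+}x\ge\max_Qx-2k\tau$.*
2. *For each linear form $a$, the sign of $a(p_i)$ is constant on $Q^+$ with probability at least $1/k$.*
3. *The laws of $Q^+$ under $x$ and $x'$ are at total variation distance at most $\Lambda\,\mathrm{osc}_Q(x-x')/\tau$.*

The procedure looks for at most $k$ small caps, each containing a nearly optimal option, such that every linear form has constant sign on one of them. It returns one of these caps at random. The difficulty is that the nearly optimal options may lie extremely close to a subspace. The procedure then selects the distance to that subspace smoothly and stretches the norm by its inverse. Selecting this distance is the only source of the factor $2^{\log^*d}$.

**Definition 4.2 (GeoSoftMax).** Given $\delta>0$ and $s\ge1$, set
$$N=k\ln(es),\qquad \rho=e^{-1/(2N)},\qquad \tau_l=\frac{(1-\rho)\rho^l\delta}{2k}.$$
Let $Q_0=[d]$, and obtain $Q_{l+1}$ by applying Shrink to $(Q_l,\tau_l,x)$. The intersection $Q_\infty$ of these nested finite sets is nonempty. Output the first maximizer of $x$ in $Q_\infty$.

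**Theorem 4.3.** *Let $p_1,\dots,p_d\in\mathbb R^k$ be nonzero, and let $f$ be GeoSoftMax with parameters $\delta$ and $s$.*

1. *The function $f$ is $\delta$-approximate in the worst case.*
2. *There is an absolute constant $C$ such that, for every $x\in\mathbb R^d$ and every $s$-simple $v$,*
$$\|f(x+v)-f(x)\|_1\le\frac{C\,k^4\,(k^3+2^{\log^*d})\ln^2(es)}{\delta}\,\mathrm{osc}(v).$$

The lemma and the theorem are proved in Appendix B.

### 4.2 Lower Bounds and Comparison with PLSoftMax

Halfplanes have VC dimension three, so one might expect Theorem 4.3 to hold for all families of small VC dimension. In fact, for some such families PLSoftMax is already optimal up to a constant factor.

**Theorem 4.4.** *For every $d\ge2^7$ there is a family $\mathcal F$ of at most $3d$ subsets of $[d]$, of VC dimension at most three, such that every $\delta$-approximate $(\mathcal F,L)$-Lipschitz function has $L\ge\log_2d/(264\,\delta)$.*

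Up to the constant, this strengthens the lower bound of [EMMZ20, Theorem 4.4], which assumes smoothness under all perturbations. The next result shows that a polynomial dependence on $k$ in Theorem 4.3 is also needed.

**Proposition 4.5.** *Let the options be the points of $\{\pm1\}^k$, and let $\mathcal F$ consist of the $2k$ coordinate halfspaces. Every $\delta$-approximate $(\mathcal F,L)$-Lipschitz function has $L\ge k/(8\delta)$.*

Both are proved in Appendix C.

## 5 A Differentially Private Variant

Under Rényi divergence, the logarithmic lower bound of [EMMZ20, Theorem 3.2] uses a change of only one coordinate, and worst-case guarantees are impossible [EMMZ20, Theorem 3.3]. A small additive slack removes both obstacles. Call distributions $\mu,\nu$ *$(\varepsilon,\gamma)$-indistinguishable* if $\mu(B)\le e^\varepsilon\nu(B)+\gamma$ and $\nu(B)\le e^\varepsilon\mu(B)+\gamma$ for all events $B$.

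**Theorem 5.1.** *Let $p_1,\dots,p_d\in\mathbb R^k$ be nonzero, $s\ge1$ and $\varepsilon,\gamma\in(0,1)$. There is a soft-max function $f$ that is $\delta$-approximate in the worst case for*
$$\delta=\mathrm{poly}\big(k,\log(2s/\gamma),\log^*d\big)\cdot2^{\log^*d}/\varepsilon,$$
*such that $f(x)$ and $f(x+v)$ are $(\varepsilon,\gamma)$-indistinguishable for all $x$ and all $s$-simple $v$ with $\mathrm{osc}(v)\le1$.*

The proof is in Appendix D.

## 6 Applications

Throughout this section $\varepsilon\in(0,1)$. The proofs are in Appendix E. Our statements concern approximation and smoothness, and we make no claim about running time.

### 6.1 Approximately Incentive Compatible Pricing

A mechanism is *$\varepsilon H$-incentive compatible* if no misreport raises a buyer's expected utility by more than $\varepsilon H$. First consider $b$ identical units and $n$ unit-demand buyers with values in $[0,H]$. Digital goods are the case $b=n$. Let $\mathrm{OPT}$ be the revenue of the best single price.

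**Theorem 6.1.** *There is an individually rational, $\varepsilon H$-incentive compatible mechanism whose revenue is always at least $\mathrm{OPT}-H/\varepsilon-H$.*

For fixed $H$, the losses stated in [EMMZ20, Appendix D] are $O(\sqrt{\mathrm{OPT}}/\varepsilon)$ and $O(\log(\mathrm{OPT}\cdot b)/\varepsilon)$. For digital goods, the order $H/\varepsilon$ is optimal among rules whose price distribution moves by at most $\varepsilon$ in total variation when one bid changes.

Next consider $m$ goods in unlimited supply. Each of $n$ buyers has an arbitrary valuation $2^{[m]}\to[0,H]$ that vanishes on the empty bundle. A buyer takes a utility-maximizing bundle, with ties broken in a fixed order. Let $\mathrm{OPT}$ be the supremum of the revenue over item prices in $[0,H]^m$.

**Theorem 6.2.** *There is an individually rational, $\varepsilon H$-incentive compatible mechanism whose revenue is always at least $\mathrm{OPT}-O\big(m^6(m^3+2^{\log^*n})H/\varepsilon\big)$.*

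### 6.2 Fitting Halfspaces to Arbitrary Labels

**Theorem 6.3.** *Let $X\subset\mathbb R^m$ be finite. Given any number of arbitrarily labeled examples from $X$, one can output a halfspace that always makes at most $\delta$ more mistakes on them than the best halfspace, with either of these guarantees.*

1. *Replacing one example moves the output by at most $\varepsilon$ in total variation, and $\delta=O\big(m^4(m^3+2^{\log^*|X|})/\varepsilon\big)$.*
2. *The algorithm is $(\varepsilon,\gamma)$-differentially private, and $\delta=\mathrm{poly}(m,\log(2/\gamma),\log^*|X|)\,2^{\log^*|X|}/\varepsilon$.*

For comparison, the exponential mechanism gives $O(m\log|X|/\varepsilon)$ extra mistakes in expectation.

## Appendix A. Analysis of the Scan Mechanism

**Proof of Theorem 3.1.** Let $A$ be a suffix and $\eta>0$. By translation invariance we may assume $A\ne[d]$. Let $P$ and $Q$ be the maxima of $x$ outside and inside $A$. We split the perturbation at the moment when the two maxima coincide, so it suffices to treat the cases $Q\ge P$ and $Q+\eta\le P$. The second becomes the first after reversing the order, exchanging the two inputs and translating. So assume $Q\ge P$.

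Couple the thresholds as $\theta$ and $\theta+\eta$. The same nonempty set of indices of $A$ qualifies in both runs, so the last qualifying index does not change.

Now consider the first qualifying index. If it lies in $A$ before the perturbation, it is the same afterwards. Hence no index of $A$ loses probability. An index $i\notin A$ has probability $1/\delta$ times the length of
$$\{\theta\ge Q-\delta:\ i\text{ is the first index with }x_i\ge\theta\},$$
and this set can only shrink when $Q$ grows. The total probability outside $A$ is $(P-Q+\delta)_+/\delta$, which falls by at most $\eta/\delta$. The law of the first index therefore moves by at most $2\eta/\delta$ in $\ell_1$, and the coin halves this. The bound for general $v$ follows by writing $v$ as a constant plus a combination of suffix indicators.

For optimality, take $\delta'>\delta$, $x=(\delta',0,-2\delta',\dots,-2\delta')$ and $A=\{2,\dots,d\}$. A worst-case guarantee forces option 1 at $x$ and option 2 at $x+2\delta'\mathbf 1_A$. Hence $L\ge1/\delta'$. ∎

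**Proof of Corollary 3.2.** By translation invariance we may complement every set that contains option 1. Any two of the resulting sets are nested or disjoint, since otherwise all four of their regions would be nonempty. Such a family consists of intervals in a suitable ordering. An interval is a difference of two suffixes, so Theorem 3.1 applies. ∎

## Appendix B. The Construction of GeoSoftMax

We repeatedly compare two runs of a procedure that makes successive random choices. Suppose that, after every history possible in both runs, the laws of the $l$-th choice are within total variation $\varepsilon_l$. Coupling the choices optimally one at a time shows that the outputs are within $\sum_l\varepsilon_l$.

### B.1 Two subroutines

A *chain* is an increasing family of nonempty finite sets $A(t)$, indexed by a closed interval that we call its *window*. Two chains on the same window are *$\eta$-close* if $A(t)\subseteq A'(t+\eta)$ and $A'(t)\subseteq A(t+\eta)$ whenever $t$ and $t+\eta$ lie in the window. Closeness of nondecreasing functions is defined in the same way, with $\le$ in place of $\subseteq$.

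The subroutine **Pick** draws $t$ uniformly from the window and returns a uniform element of $A(t)$.

**Lemma B.1.** *Consider two $\eta$-close chains on a window of length $\tau$, whose sets have at most $K$ elements. The outputs of Pick are within total variation $(2+2\ln K)\eta/\tau$.*

*Proof.* We may assume that the window is $[0,\tau]$ and that $\eta\le\tau/2$. Put $\varphi(t)=\ln|A(t)|$. For $t\in[\eta,\tau-\eta]$, both $A(t)$ and $A'(t)$ lie between $A(t-\eta)$ and $A(t+\eta)$. Their uniform distributions are therefore within
$$1-\frac{|A(t-\eta)|}{|A(t+\eta)|}\le\varphi(t+\eta)-\varphi(t-\eta).$$
The integral of the right side over $[\eta,\tau-\eta]$ is $\int_{\tau-2\eta}^\tau\varphi-\int_0^{2\eta}\varphi\le2\eta\ln K$. The remaining values of $t$ contribute at most $2\eta$. ∎

**Lemma B.2 (Between).** *Let $W$ be a finite ordered set. There is a procedure that, given a nondecreasing $w:[t_0,t_0+\tau]\to W$, always returns an $r\in W$ with $w(t_0)\le r\le w(t_0+\tau)$. On $\eta$-close inputs, its outputs are within total variation $400\cdot2^{\log^*|W|}\eta/\tau$.*

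*Proof.* Let $U_0=3$ and $U_h=2^{U_{h-1}}-1$. By induction $U_h>\mathrm{tow}(h)$. For $|W|\le U_h$ we construct a procedure with bound $\Phi_h\eta/\tau$.

Rescale the window to $[0,1]$ and identify $W$ with an interval of integers. For $z\in[0,\frac12]$, let $I(z)$ be the set of integers from $w(\frac12-z)$ to $w(\frac12+z)$. If two inputs are $\eta$-close, so are their chains $I$. For $h=0$ we apply Pick to $I$, which gives $\Phi_0=9$.

For $h\ge1$, fix $\alpha\in(0,\frac14)$ and make three choices.

1. The function $z\mapsto\lfloor\log_2|I(z)|\rfloor$ is nondecreasing, with values in $\{0,\dots,U_{h-1}-1\}$. Apply the procedure recursively to it on $[\alpha,\frac12-\alpha]$. The result $b$ satisfies $|I(\alpha)|<2^{b+1}$ and $|I(\frac12-\alpha)|\ge2^b$.
2. On $[0,\alpha]$, apply Pick to the chain of blocks $[a2^b,(a+1)2^b)$, $a\in\mathbb Z$, that meet $I(z)$. There are at most three such blocks. Let $a$ index the result.
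3. On $[\frac12-\alpha,\frac12]$, apply Pick to the chain $I(z)\cap\{(a-2)2^b,(a-1)2^b,\dots,(a+3)2^b\}$, and return the result.

We check that the sets in step 3 are nonempty. The interval $I(\frac12-\alpha)$ contains $w(\frac12)$ and a multiple of $2^b$. It therefore contains the nearest multiple on one side of $w(\frac12)$. The chosen block meets $I(\alpha)$, so $(a-2)2^b<w(\frac12)<(a+3)2^b$, and that multiple is among the six candidates. The output lies in $I(\frac12)$, as required.

Given a common history, the inputs of each step are $\eta$-close. Since $4+2\ln3+2\ln6<10$, we may take
$$\Phi_h=\min_\alpha\left(\frac{2\Phi_{h-1}}{1-4\alpha}+\frac{40}{4\alpha}\right)=\left(\sqrt{2\Phi_{h-1}}+\sqrt{40}\right)^2.$$
Then $\sqrt{\Phi_h}+17\le\sqrt2\,(\sqrt{\Phi_{h-1}}+17)$, and hence $\Phi_h\le400\cdot2^h$. ∎

### B.2 Proof of Lemma 4.1

Define
$$S(t)=\{i\in Q:x_i\ge\max\nolimits_Qx-t\},\qquad t_j=2(j-1)\tau,\qquad\sigma_j=12^{1-j},\qquad K=12^{k^3}.$$

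The procedure runs in stages $j=1,2,\dots$. Stage $j$ uses a Euclidean norm $\|\cdot\|$ on $\mathbb R^k$ determined by the earlier choices, and stage 1 uses the standard norm. Distances and orthogonal projections refer to the current norm, and $u_i=p_i/\|p_i\|$. A *frame* is a $j$-tuple of options $i_1,\dots,i_j$ with
$$\Big\|\sum_lc_lu_{i_l}\Big\|\ge\sigma_j\sum_l|c_l|\qquad\text{for all }c\in\mathbb R^j.$$
We maintain the following invariant, which holds for $j=1$.

> At the start of stage $j$, the set $S(t_j)$ contains a frame.

The distance between two $j$-dimensional subspaces $E,F$ is the operator norm $\|P_E-P_F\|$ of the difference of their projections. We use the standard fact that it equals the maximum of $\mathrm{dist}(z,E)$ over unit vectors $z\in F$.

**Choosing a scale.** The *width* of a nonempty $S\subseteq Q$ is the minimum of $\max_{i\in S}\mathrm{dist}(u_i,E)$ over $j$-dimensional subspaces $E$. Let $W$ be the set of all widths, so that $|W|\le2^d$. Apply Between to $t\mapsto\mathrm{width}\,S(t)$ on $[t_j+\tau,t_j+2\tau]$. This gives $r$ with
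$$\mathrm{width}\,S(t_j+\tau)\le r\le\mathrm{width}\,S(t_j+2\tau).\tag{B.1}$$

**If $r>0$, change the norm.** Fix a maximal set $\mathcal E$ of $j$-dimensional subspaces with pairwise distances greater than $r$. It depends only on $j$, $r$ and the norm. Let $A(t)$ consist of the members of $\mathcal E$ within distance $r$ of the span of some frame in $S(t)$. Apply Pick on $[t_j,t_j+\tau]$ to obtain $E$. Continue to stage $j+1$ with the norm
$$\|z\|_+^2=\|z\|^2+\mathrm{dist}(z,E)^2/r^2.$$

**Claim B.3.** *On this window, $1\le|A(t)|\le K$.*

*Proof.* The invariant and the maximality of $\mathcal E$ give $A(t_j)\ne\emptyset$. By (B.1), some $j$-dimensional $E^*$ is within $r$ of every $u_i$ with $i\in S(t_j+\tau)$. A unit vector in the span of a frame has coefficients of total absolute value at most $1/\sigma_j$. So the span of every frame in $S(t_j+\tau)$ is within $r/\sigma_j$ of $E^*$.

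The projections onto the members of $A(t)$ are thus $r$-separated points in a ball of radius $2r/\sigma_j$, in a normed space of dimension $k^2$. By comparing volumes, there are at most $(1+4/\sigma_j)^{k^2}\le K$ of them. ∎

**Claim B.4.** *The invariant holds at stage $j+1$.*

*Proof.* Take a frame $i_1,\dots,i_j$ in $S(t_j+\tau)$ whose span $F$ is within $r$ of $E$. By (B.1), some $i\in S(t_j+2\tau)=S(t_{j+1})$ has $\beta:=\mathrm{dist}(u_i,F)/r\ge1$. Since $|\mathrm{dist}(z,E)-\mathrm{dist}(z,F)|\le r\|z\|$, every $z$ satisfies
$$\|z\|\le\|z\|_+\le2\|z\|+\frac{\mathrm{dist}(z,F)}r,\qquad\frac{\mathrm{dist}(z,F)}r\le2\|z\|_+.$$
In particular $\|u_{i_l}\|_+\le2$ and $\|u_i\|_+\le3\beta$.

Let $z=\sum_lc_lu_{i_l}+cu_i$. Then $|c|\le|c|\beta=\mathrm{dist}(z,F)/r\le2\|z\|_+$. It follows that $\sigma_j\sum_l|c_l|\le\|z\|+|c|\le3\|z\|_+$. Therefore
$$\sum_l|c_l|\,\|u_{i_l}\|_++|c|\,\|u_i\|_+\le\Big(\frac6{\sigma_j}+6\Big)\|z\|_+\le\frac{\|z\|_+}{\sigma_{j+1}}.$$
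This says that $i_1,\dots,i_j,i$ is a frame for the new norm. ∎

**If $r=0$, choose a cap and stop.** This happens at stage $k$ at the latest, because all widths are then zero. Write $\sigma=\sigma_j$. By (B.1) and the invariant, the vectors $u_i$ with $i\in S(t_j+\tau)$ span a subspace $E$ of dimension exactly $j$.

Fix a $(\sigma/4)$-net of the unit sphere of $E$ with at most $(9/\sigma)^k$ points, depending only on $E$ and the norm. The *cap* of a net point $z$ is
$$C(z)=\{i\in Q:u_i\in E,\ \|u_i-z\|\le\sigma/4\}.$$
Let $A(t)$ consist of the tuples $(z_1,\dots,z_j)$ of net points whose caps all meet $S(t)$ and which satisfy
$$\Big\|\sum_lc_lz_l\Big\|\ge\frac\sigma2\sum_l|c_l|\qquad\text{for all }c\in\mathbb R^j.\tag{B.2}$$
Rounding a frame to the net shows that $A(t_j)\neq\emptyset$. Also $|A(t)|\le(9/\sigma)^{k^2}\le K$. Apply Pick on $[t_j,t_j+\tau]$, draw $l$ uniformly from $[j]$, and return $Q^+=C(z_l)$.

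**Proof of 1.** The returned cap meets $S(t_j+\tau)$, and $t_j+\tau\le2k\tau$.

**Proof of 2.** Condition on all choices except $l$. If $a$ vanishes on $E$, its sign is zero on every cap. Otherwise scale $a$ to have norm one on $E$, and take a unit vector $z\in E$ with $a(z)=1$. By (B.2), we can write $z=\sum c_lz_l$ with $\sum|c_l|\le2/\sigma$. Hence $|a(z_l)|\ge\sigma/2$ for some $l$. On that cap $|a(u_i)-a(z_l)|\le\sigma/4$, so the sign is constant there. This cap is returned with probability at least $1/k$.

**Proof of 3.** Let $\eta=\mathrm{osc}_Q(x-x')$. We may assume $\eta\le\tau$, since the bound is otherwise trivial. The chains $S$ and $S'$ of the two runs are $\eta$-close.

Consider a history possible in both runs. If it ends with $r=0$, the runs find the same $E$, because a frame in $S(t_j)\subseteq S'(t_j+\tau)$ spans both subspaces. So after a common history, the input to the next subroutine is the same monotone function of $S(t)$ and of $S'(t)$. The two inputs are therefore $\eta$-close.

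Each stage calls Between once and Pick once. By Lemmas B.1 and B.2, it contributes at most
$$\big(400\cdot2^{\log^*d+1}+2+2k^3\ln12\big)\frac\eta\tau\le\big(800\cdot2^{\log^*d}+7k^3\big)\frac\eta\tau.$$
There are at most $k$ stages. ∎

### B.3 Proof of Theorem 4.3

**Proof of 1.** The sets $Q_l$ are eventually equal to $Q_\infty$. The total loss is at most $\sum_l2k\tau_l=\delta$.

**Proof of 2.** A linear form that has constant sign on $Q_l$ keeps this property in all later rounds. By property 2 of Shrink and a union bound over the $s$ forms that define $v$,
$$\Pr[v\text{ is not constant on }Q_l]\le\min\{1,se^{-l/k}\}\le(se^{-l/k})^{1/\ln(es)}\le e\rho^{2l}.$$

Couple the runs on $x$ and $x+v$ optimally, round by round. Suppose they agree on $Q_l$. By property 3, they disagree on $Q_{l+1}$ with probability at most $\Lambda\,\mathrm{osc}(v)/\tau_l$, and with probability zero if $v$ is constant on $Q_l$. Almost surely $v$ is constant on $Q_\infty$, so runs that never disagree return the same option. Thus
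$$\mathrm{TV}\big(f(x),f(x+v)\big)\le\sum_{l\ge0}e\rho^{2l}\,\frac{\Lambda\,\mathrm{osc}(v)}{\tau_l}=\frac{2ek\Lambda}{(1-\rho)^2\delta}\,\mathrm{osc}(v).$$
Since $1-\rho\ge1/(3N)$ and $N=k\ln(es)$, the theorem follows. ∎

## Appendix C. Proofs of the Lower Bounds

**Lemma C.1.** *Let $G$ be a finite $\Delta$-regular graph and $\eta>0$. Assign a vector $x(y)\in\mathbb R^d$ to each vertex $y$. Suppose that on each edge, $x(y)-x(y')=\eta(\mathbf 1_A-\mathbf 1_B)$ for some $A,B\in\mathcal F$. Put $D(y)=\frac1\eta\sum_{y'\sim y}(x(y)-x(y'))$. If $f$ is $(\mathcal F,L)$-Lipschitz, then some vertex has $\langle f(x(y)),D(y)\rangle\le\Delta\eta L$.*

*Proof.* The sum of these inner products over the vertices equals
$$\sum_{\text{edges }yy'}\Big\langle f(x(y))-f(x(y')),\ \frac{x(y)-x(y')}\eta\Big\rangle.$$
In each term, the first vector has $\ell_1$ norm at most $2\eta L$ and the second has entries in $[-1,1]$. There are $\Delta/2$ edges per vertex. ∎

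### C.1 Proof of Theorem 4.4

For every $g\ge3$ there is a 3-regular graph of girth at least $g$ with at most $2^{g+1}$ vertices [ES63]. Let $R=\lfloor(\log_2d-3)/4\rfloor$, so that $R\ge1$ and $R\ge(\log_2d)/11$. Take such a graph with $g=4R+2$ and identify its vertices with options. Any unused options are regarded as infinitely far from every vertex.

For adjacent $y,y'$, let $H(y,y')$ be the set of vertices reachable from $y$ by a path of length at most $R-1$ that avoids $y'$. These sets, at most $3d$ in number, form $\mathcal F$.

**The Lipschitz constant.** Put $x_i(y)=\eta\,(R-\mathrm{dist}(i,y))_+$. By the girth assumption,
$$x(y)-x(y')=\eta\big(\mathbf 1_{H(y,y')}-\mathbf 1_{H(y',y)}\big).$$
The entry $D_i(y)$ equals $3$ at distance $0$, equals $1$ at distances $1,\dots,R-1$, equals $-1$ at distance $R$, and vanishes beyond. Each option at distance at least $R$ loses $\eta R$, so together these options have probability at most $\delta/(\eta R)$. Lemma C.1 gives
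$$1-\frac{2\delta}{\eta R}\le3\eta L.$$
With $\eta=4\delta/R$ we obtain $L\ge R/(24\delta)\ge\log_2d/(264\delta)$.

**The VC dimension.** Suppose that four sets $H_a=H(y_a,y_a')$ have sixteen nonempty regions. They share a vertex, and the ball of radius $2R$ around it is a tree that contains all the paths defining them. We work in this tree.

Let $m_a$ be the midpoint of the edge $y_ay_a'$. Call its two sides the *front*, which contains $y_a$, and the *back*. Then $H_a$ consists of the front vertices within $R-\frac12$ of $m_a$. The four midpoints are distinct, because the sets are distinct and intersect.

We use the following observation. If $m_b$ and $m_c$ lie on the same side of $m_a$, then the restrictions of $H_b$ and $H_c$ to the other side are nested. Indeed, each restriction is empty or is defined by an upper bound on the distance to $m_a$.

*Case 1: some midpoint, say $m_1$, separates the others.* Say $m_2$ is alone on its side. If this side is the front, then $H_3$ and $H_4$ are nested on $H_1$. If it is the back, then it contains $H_2\setminus H_1$, since front vertices are closer to $m_1$ than to $m_2$. So $H_3$ and $H_4$ are nested on $H_2\setminus H_1$. Either way a region is empty.

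*Case 2: the midpoints are the four leaves of the subtree that they span.* Each midpoint has the other three in its front, since otherwise three of the sets would be nested on the fourth. After relabeling, the subtree consists of legs from $m_1,m_2$ to a vertex $z$, legs from $m_3,m_4$ to a vertex $z'$, and a possibly trivial path from $z$ to $z'$. We may assume that leg 2 is no longer than leg 1, and that leg 4 is no longer than leg 3.

Let $i\in H_1\cap H_3$. Either the paths from $i$ to $m_1$ and $m_2$ both pass through $z$, or the paths from $i$ to $m_3$ and $m_4$ both pass through $z'$. In the first case, $i$ is in the front of $m_2$ and is no farther from $m_2$ than from $m_1$, so $i\in H_2$. In the second case $i\in H_4$ in the same way. Hence the region $(H_1\cap H_3)\setminus(H_2\cup H_4)$ is empty. ∎

### C.2 Proof of Proposition 4.5

Apply Lemma C.1 to the hypercube graph with $x_i(y)=-\eta\,\mathrm{dist}(i,y)$. Here $D_i(y)=k-2\,\mathrm{dist}(i,y)$, and the expected distance of the output from $y$ is at most $\delta/\eta$. Hence $k-2\delta/\eta\le k\eta L$. Take $\eta=4\delta/k$. ∎

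## Appendix D. Proof of Theorem 5.1

Set $h=\log^*d+1$, $T=\lceil k\ln(2s/\gamma)\rceil$ and $M=Tk(2h+2)$. With $K=12^{k^3}$ as before, let
$$\varepsilon_0=\frac\varepsilon M,\qquad\gamma_0=\frac\gamma{2M},\qquad\tau_0=\Big\lceil\frac2{\varepsilon_0}\ln\frac{3K}{\gamma_0}\Big\rceil.$$

**A private Pick.** Consider a chain of sets of size at most $K$, on a window of length at least $\tau_0$ shifted to start at $0$. Give $z\in A(\tau_0)$ the weight $e^{-\varepsilon_0t/2}$, where $t$ is the least nonnegative integer with $z\in A(t)$. Sample in proportion to the weights.

Let $\omega,\omega'$ be the weights for two $1$-close chains. Their totals $Z,Z'$ are at least $1$. For every set $B$,
$$\omega(B)\le e^{\varepsilon_0/2}\omega'(B)+\gamma_0/3,$$
because the elements with $t=\tau_0$ have total weight at most $\gamma_0/3$. Symmetrically, $Z'/Z\le e^{\varepsilon_0/2}+\gamma_0/3$. Together these give $\omega(B)/Z\le e^{\varepsilon_0}\omega'(B)/Z'+\gamma_0$. The outputs are thus $(\varepsilon_0,\gamma_0)$-indistinguishable.

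**The algorithm.** Use this version of Pick everywhere. In Between, give each call to Pick a window of length $\tau_0$. The window length needed at depth $l$ is then $\lambda_l$, where $\lambda_0=2\tau_0$ and $\lambda_l=2\lambda_{l-1}+4\tau_0$. So $\lambda_h\le6\cdot2^h\tau_0$.

Run $T$ rounds of Shrink with $\tau=\lambda_h$, and output the first maximizer $\psi_x(Q_T)$ of $x$ in $Q_T$. Properties 1 and 2 of Shrink still hold, because their proofs use only that Pick returns a member of the largest set of its chain. The loss is at most $2k\tau T$, which has the stated form.

**Privacy.** Fix $x$ and $x'=x+v$. Between makes $2h+1$ calls to Pick, so there are at most $M$ calls in all. As in Appendix B.2, their inputs are $1$-close after every history possible in both runs. After a history possible in only one run, define the other run's next choice to have the same law. This changes neither distribution.

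Under adaptive composition, both parameters of indistinguishability add [DR14]. So the final sets $Q_T$ and $Q_T'$ are $(\varepsilon,\gamma/2)$-indistinguishable. Except with probability $se^{-T/k}\le\gamma/2$, the vector $v$ is constant on $Q_T$, and then $\psi_x(Q_T)=\psi_{x'}(Q_T)$. For every $B\subseteq[d]$ we conclude that
$$\Pr[\psi_x(Q_T)\in B]\le\Pr[\psi_{x'}(Q_T)\in B]+\frac\gamma2\le e^\varepsilon\Pr[\psi_{x'}(Q_T')\in B]+\gamma.$$
The reverse inequality is symmetric. ∎

## Appendix E. Proofs for the Applications

Both mechanisms use the bids to select one of several truthful, individually rational auctions, in each of which truthful utilities lie in $[0,H]$. Suppose that one bid moves the selection by at most $\varepsilon$ in total variation. A misreport gains nothing within the selected auction and at most $\varepsilon H$ through the selection. The mechanism is therefore $\varepsilon H$-incentive compatible, as in [MT07, EMMZ20].

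**Proof of Theorem 6.1.** Let $N(p)$ be the number of bids that are at least $p$. Give each price $p\in\{0,H/n,\dots,H\}$ the value $p\min\{b,N(p)\}$. The largest value is at least $\mathrm{OPT}-H$. Select $p$ by $\mathrm{Scan}^{H/\varepsilon}$ and run the $(b+1)$-st price auction with reserve $p$. Its revenue is at least the value of $p$.

Changing one bid changes $\min\{b,N(p)\}$ by one on an interval $I$ of prices and nowhere else. The values therefore change by $\pm p\,\mathbf 1_I(p)$, whose successive differences have total absolute value at most $2H$. By Theorem 3.1, the selection moves by at most $\varepsilon$ in total variation. ∎

For the optimality remark, let $\varepsilon\le\frac12$ and $n\ge t=\lfloor1/(2\varepsilon)\rfloor$. Compare $t$ bids equal to $H/2$ with $t$ bids equal to $H$, all other bids being zero. The two price distributions are within total variation $\frac12$. A price above $H/2$ loses $tH/2$ on the first profile, and any other price loses at least $tH/2$ on the second. One of the expected losses is thus at least $tH/8$.

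**Proof of Theorem 6.2.** The options are the price vectors in $[0,H]^m$ whose coordinates are multiples of $H/(mn^2)$. Their number is $d=(mn^2+1)^m$, so $2^{\log^*d}=O(m+2^{\log^*n})$.

This grid loses at most $2H$, by a rounding argument usually attributed to Nisan (see [BBHM05]). Given $p$, round $(1-1/n)p$ down to a grid vector $p'$. Every bundle $B$ then satisfies
$$\frac{p(B)}n\le p(B)-p'(B)\le\frac{p(B)}n+\frac H{n^2}.$$
If a buyer takes $B$ at $p$ and $B'$ at $p'$, the discount on $B'$ is at least the discount on $B$. Hence $p(B')\ge p(B)-H/n$. Since $p(B)\le H$, it follows that $p'(B')\ge p(B)-2H/n$.

Represent the option $p$ by $(1,p)\in\mathbb R^{m+1}$. Whether a given buyer pays more than $t$ is determined by the signs of at most $4^m$ linear forms: one compares the utilities of each pair of bundles, and one compares the price of each bundle with $t$. The buyer's payment vector is a nonnegative combination of the indicators of these level sets, with total weight at most $H$.

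Changing one report therefore adds a combination of $4^m$-simple indicator vectors with total absolute weight at most $2H$. Apply Theorem 4.3 with $k=m+1$ and $s=4^m$. The selection moves by at most $\varepsilon$ in total variation for some $\delta=O(m^6(m^3+2^{\log^*n})H/\varepsilon)$. ∎

**Proof of Theorem 6.3.** For each labeling of $X$ realized by a halfspace, fix a nonzero coefficient vector in $\mathbb R^{m+1}$. This gives $d\le2^{|X|}$ options, so $\log^*d\le\log^*|X|+1$. Let the value of an option be minus half its number of mistakes. Replacing one example adds a $2$-simple vector of oscillation at most one. The two parts follow from Theorems 4.3 and 5.1. ∎
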